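# Sharp residual rates for the constant-anchor viscosity-type extragradient algorithm as strong quasi-nonexpansiveness vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract** The viscosity-type extragradient algorithm of Husain and Asad applies a $\psi$-strongly quasi-nonexpansive mapping $S$, without averaging, to the output of an extragradient step. We ask how its speed depends on $\psi$ as $\psi\downarrow0$, when $S$ is also nonexpansive. Assume a constant viscosity mapping, weights $1/(n+2)$, and an initial step size small enough never to be reduced. Then the smallest residual up to iteration $N$ has worst-case order exactly $(\log N+\psi N)^{-1/2}$ for monotone bi-functions and $(1+\psi N)^{-1/2}$ for pseudomonotone ones, uniformly in $\psi\in[0,1]$. At $\psi=0$ the iterates still converge strongly. However, accuracy $\varepsilon$ costs $\exp(\Theta(\varepsilon^{-2}))$ iterations in the worst monotone case, and in the pseudomonotone case the residual can decay arbitrarily slowly in the plane. No other fixed nonincreasing null sequence of weights avoids these two lower bounds.

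**Keywords** Equilibrium problem · Extragradient method · Viscosity approximation method · Strongly quasi-nonexpansive mapping · Worst-case rate

**Mathematics Subject Classification** 47H05 · 47H09 · 47J25 · 65K15

## 1 Introduction

In what follows, $\mathcal K$ is a non-empty closed convex subset of a real Hilbert space $\mathcal H$.

The fixed point problem for $S:\mathcal K\to\mathcal K$ asks for an element of $\Lambda=\{z\in\mathcal K:Sz=z\}$. For nonexpansive $S$ and a contraction $\phi$, Moudafi [10] studied the iteration
$$u_{n+1}=\alpha_n\phi(u_n)+(1-\alpha_n)Su_n.\tag{1.1}$$
For constant $\phi$ this is Halpern's iteration [6, 14]. With suitable weights $\alpha_n$ of order $1/n$, its residual $\|u_n-Su_n\|$ is $O(1/n)$ [9, 11].

The equilibrium problem for $g:\mathcal K\times\mathcal K\to\mathbb R$ asks for an element of $\Gamma=\{z\in\mathcal K:g(z,v)\ge0\ \forall v\in\mathcal K\}$. Hieu et al. [7] solved it by an extragradient method with an explicit step size rule. For monotone Lipschitz variational inequalities, the extragradient residual is $O(n^{-1/2})$ [4], and anchoring improves this to $O(1/n)$ in the unconstrained case [15].

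Husain and Asad [8] combined the two methods to find
$$z\in\Omega:=\Gamma\cap\Lambda.\tag{1.2}$$
They replace $Su_n$ in (1.1) by $Sv_n$, where $v_n$ is the extragradient point. Their strong convergence theorem assumes that $S$ is $\psi$-strongly quasi-nonexpansive with $\psi>0$, and its proof divides by $\psi$. It therefore excludes reflections and rotations, which (1.1) handles. Zeng and Yao [16] and Anh [1] had considered the constant-anchor scheme for nonexpansive $S$, under the additional hypothesis $\|u_{n+1}-u_n\|\to0$. More recently, Sulaver [13] treated a version with an exact resolvent, keeping $\psi>0$ fixed and letting the resolvent parameter vanish.

This suggests a question: *how much of the speed of the combined algorithm is due to $\psi$?* Both ingredients have polynomial rates, so one might expect a polynomial rate at $\psi=0$ as well.

We show that there is none. Take $S$ nonexpansive, $\phi$ constant, $\alpha_n=1/(n+2)$, and a step size below the Lipschitz-type threshold. The worst-case order of the smallest residual up to iteration $N$ is then as follows (Corollary 4.1).

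| | $0\le\psi\le1$ | $\psi=0$ |
|---|---|---|
| $g$ monotone | $(\log N+\psi N)^{-1/2}$ | $(\log N)^{-1/2}$ |
| $g$ pseudomonotone | $(1+\psi N)^{-1/2}$ | $1$ |

The upper bound $(1+\psi N)^{-1/2}$ is routine. The main contributions are the logarithmic upper bound, which is a nonlinear Hardy-type inequality, and the matching lower bounds. We know of no earlier residual rate, upper or lower, for this scheme at $\psi=0$.

Gorbunov et al. [5] showed that one extragradient step can increase the distance between two points. Our monotone example uses such an expansion to sustain a small oscillation, which $S$ accumulates. The lower bounds are instances of the general algorithm, so they limit every guarantee for it. The upper bounds are proved only for the parameters just listed.

Section 2 collects definitions and lemmas. Section 3 contains the convergence theorem and the bounds. Section 4 draws the consequences for equilibrium problems and variational inequalities, and Sect. 5 evaluates an explicit example.

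## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and put $t_+=\max\{t,0\}$.

**Definition 2.1** The bi-function $g$ is

(i) *monotone* if $g(u,v)+g(v,u)\le0$ for all $u,v\in\mathcal K$;

(ii) *pseudomonotone* if $g(u,v)\ge0$ implies $g(v,u)\le0$;

(iii) of *Lipschitz type* with constant $\lambda>0$ if, for all $u,v,w\in\mathcal K$,
$$g(u,w)\le g(u,v)+g(v,w)+\lambda\big(\|u-v\|^2+\|v-w\|^2\big).$$

If $\mathcal A$ is $L$-Lipschitz, then $g(u,v)=\langle\mathcal Au,v-u\rangle$ satisfies (iii) with $\lambda=L/2$.

**Definition 2.2** For $\psi\in[0,1]$, let $\mathcal N_\psi$ be the class of nonexpansive $S:\mathcal K\to\mathcal K$ with $\Lambda\neq\emptyset$ that are $\psi$-strongly quasi-nonexpansive, that is,
$$\|Su-z\|^2\le\|u-z\|^2-\psi\|u-Su\|^2,\qquad u\in\mathcal K,\ z\in\Lambda.$$

Every nonexpansive $S$ with a fixed point lies in $\mathcal N_0$, and then $(I+S)/2\in\mathcal N_1$. Throughout, we put
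$$\theta=\frac{1-\psi}{1+\psi},\qquad\text{so that}\quad\theta\ge1-2\psi,\quad\theta^2\ge1-4\psi.$$

**Lemma 2.1** *On an orthogonal sum of two Hilbert spaces, let $S(x,x')=(x,S'x')$, where $S'$ is $\theta$-Lipschitz and has $0$ as its only fixed point. Then $S\in\mathcal N_\psi$.*

*Proof* Nonexpansiveness is clear. From $\|S'x'\|\le\theta\|x'\|$ we get $\|x'\|-\|S'x'\|\ge\psi(\|x'\|+\|S'x'\|)$. Hence $\|x'\|^2-\|S'x'\|^2\ge\psi\|x'-S'x'\|^2$. □

**Assumption 2.1**

G1: $g$ is pseudomonotone and $g(u,u)=0$ on $\mathcal K$;

G2: $g$ is of Lipschitz type with constant $\lambda$;

G3: $\limsup_n g(u_n,v)\le g(u,v)$ whenever $u_n\rightharpoonup u$ in $\mathcal K$ and $v\in\mathcal K$;

G4: $g(u,\cdot)$ is convex and lower semicontinuous for each $u\in\mathcal K$.

The next lemma is standard.

**Lemma 2.2** *Under Assumption 2.1, $\Gamma$ is closed and convex.*

*Proof* By G4, it suffices to show that $\Gamma=\{z:g(v,z)\le0\ \forall v\in\mathcal K\}$. One inclusion is G1. For the other, put $v_t=z+t(v-z)$ with $0<t\le1$. Then $0=g(v_t,v_t)\le tg(v_t,v)$, and G3 gives $g(z,v)\ge0$. □

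The fixed point set of a nonexpansive mapping is also closed and convex [3], and hence so is $\Omega$.

## 3 Main result

Let $g$ satisfy Assumption 2.1, let $S:\mathcal K\to\mathcal K$ be nonexpansive with $\Omega\ne\emptyset$, and let $\phi:\mathcal K\to\mathcal K$ be a contraction with constant $\xi<1$.

**Algorithm 1** ([8])

**Initialization:** Choose $u_0\in\mathcal K$, $\tau_0>0$, $\eta\in(0,1)$ and $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$.

**Step 1:** Compute
$$w_n=\arg\min_{v\in\mathcal K}\Big\{g(u_n,v)+\frac{\|u_n-v\|^2}{2\tau_n}\Big\},\qquad v_n=\arg\min_{v\in\mathcal K}\Big\{g(w_n,v)+\frac{\|u_n-v\|^2}{2\tau_n}\Big\}.$$

**Step 2:** Set $u_{n+1}=\alpha_n\phi(u_n)+(1-\alpha_n)Sv_n$, and put
$$e_n^2=\|u_n-w_n\|^2+\|v_n-w_n\|^2,\qquad D_n=g(u_n,v_n)-g(u_n,w_n)-g(w_n,v_n).$$
Set $\tau_{n+1}=\min\{\tau_n,\eta e_n^2/(2D_n)\}$ if $D_n>0$, and $\tau_{n+1}=\tau_n$ otherwise.

We take $S$ and $\phi$ with values in $\mathcal K$ so that $g(u_n,\cdot)$ is defined. We omit the stopping test $u_n=w_n$ of [8], which certifies only $u_n\in\Gamma$. The *fixed point residual* and the *total residual* are
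$$r_n=\|v_n-Sv_n\|,\qquad\rho_n=(e_n^2+r_n^2)^{1/2}.$$

**Remark 3.1** By G2, $D_n\le\lambda e_n^2$. Thus $\{\tau_n\}$ decreases to a positive limit, and it is constant if $2\lambda\tau_0\le\eta$.

We call the data *normalized* if $2\lambda\tau_0\le\eta$, the mapping $\phi\equiv a$ is constant, and some $z\in\Omega$ satisfies $\|u_0-z\|\le1$ and $\|a-z\|\le1$. The last condition only fixes the unit of length.

Part (i) of the following lemma is the basic estimate of [7, 8]. Part (ii) measures how far the extragradient step is from being nonexpansive.

**Lemma 3.1** (i) *For every $y\in\mathcal K$,*
$$\|v_n-y\|^2\le\|u_n-y\|^2-\Big(1-\frac{\eta\tau_n}{\tau_{n+1}}\Big)e_n^2+2\tau_ng(w_n,y).\tag{3.1}$$

(ii) *If $g$ is monotone and $\{\tau_n\}$ is constant, then for all $n,m$,*
$$\|v_n-v_m\|^2\le\|u_n-u_m\|^2+2e_ne_m-(1-\eta)(e_n^2+e_m^2).\tag{3.2}$$

*Proof* (i) The optimality conditions in Step 1 give
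$$\tau_n\big(g(w_n,y)-g(w_n,v_n)\big)\ge\langle u_n-v_n,y-v_n\rangle,$$
$$\tau_n\big(g(u_n,v_n)-g(u_n,w_n)\big)\ge\langle u_n-w_n,v_n-w_n\rangle.$$
Twice their sum reads $2\tau_n(g(w_n,y)+D_n)\ge\|v_n-y\|^2-\|u_n-y\|^2+e_n^2$. Now use $2D_n\le\eta e_n^2/\tau_{n+1}$.

(ii) Expanding the squares gives
$$\begin{aligned}\|v_n-v_m\|^2-\|u_n-u_m\|^2={}&\big[\|v_n-w_m\|^2-\|u_n-w_m\|^2\big]+\big[\|v_m-w_n\|^2-\|u_m-w_n\|^2\big]\\&+2\langle u_n-w_n,u_m-w_m\rangle-2\langle v_n-w_n,v_m-w_m\rangle.\end{aligned}$$
By (3.1) and monotonicity, the brackets sum to at most $-(1-\eta)(e_n^2+e_m^2)$. By Cauchy–Schwarz, the second line is at most $2e_ne_m$. □

We first check that convergence survives at $\psi=0$ under Wittmann's conditions [14] on the weights. The proof uses averages in the manner of Baillon [2]; compare [12].

**Theorem 3.1** *If $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$, then $\{u_n\}$ converges strongly to $z=P_\Omega\phi(z)$, and $\rho_n\to0$.*

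*Proof* Put $c=(1-\eta)/2$ and $b_n=\|u_n-z\|^2$. By (3.1), G1 and Remark 3.1, for large $n$ we have
$$\|v_n-z\|^2\le b_n-ce_n^2.\tag{3.3}$$
Hence $\|u_{n+1}-z\|\le\max\{\|u_n-z\|,\|\phi(z)-z\|/(1-\xi)\}$ for large $n$, and all sequences involved are bounded. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and convexity of $\|\cdot\|^2$ give, for large $n$ and some $M>0$,
$$b_{n+1}-b_n+(1-\xi^2)\alpha_nb_n+c(1-\alpha_n)e_n^2\le2\alpha_n\langle\phi(z)-z,u_{n+1}-z\rangle\le M\alpha_n.\tag{3.4}$$

Fix $\varepsilon>0$. For large $n$, let $I_n=\{m(n),\dots,n-1\}$ be the shortest such interval with $s_n:=\sum_{k\in I_n}\alpha_k\ge\varepsilon$. Then $m(n)\to\infty$ and $s_n\to\varepsilon$. By (3.4), the sums $\sum_{I_n}e_k^2$ are bounded. Cauchy–Schwarz and summation by parts give, for every bounded real sequence $\{\beta_k\}$,
$$\sum_{I_n}\alpha_ke_k\to0,\qquad\sum_{I_n}\alpha_k(\beta_{k+1}-\beta_k)\to0.\tag{3.5}$$
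Let $y\in\mathcal K$ be a weak cluster point of $\bar u_n=s_n^{-1}\sum_{I_n}\alpha_ku_k$. We claim that $y\in\Omega$.

If $y\notin\Gamma$, choose $f\in\mathcal H$ and $t\in\mathbb R$ with $\sup_{x\in\Gamma}\langle f,x\rangle<t<\langle f,y\rangle$. By (3.1) and G3, the weak limit of any subsequence of $\{u_k\}$ along which $e_k\to0$ lies in $\Gamma$. So there is $\delta>0$ such that $\langle f,u_k\rangle\le t$ for all large $k$ with $e_k\le\delta$. By (3.5), the remaining indices in $I_n$ have total weight tending to zero. Thus $\langle f,y\rangle\le t$, a contradiction.

Next, $\|u_{k+1}-Su_k\|=O(\alpha_k+e_k)$, so $\|u_{k+1}-Sy\|^2\le\|u_k-y\|^2+O(\alpha_k+e_k)$. Equivalently,
$$\|y-Sy\|^2+2\langle u_k-y,y-Sy\rangle\le\|u_k-Sy\|^2-\|u_{k+1}-Sy\|^2+O(\alpha_k+e_k).$$
Average over $I_n$ with weights $\alpha_k/s_n$ and use (3.5). Along a subsequence with $\bar u_n\rightharpoonup y$, this gives $Sy=y$, and the claim follows.

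Since $\langle\phi(z)-z,y-z\rangle\le0$ for $y\in\Omega$, the claim and (3.5) show that
$$\limsup_n\sum_{I_n}\alpha_k\langle\phi(z)-z,u_{k+1}-z\rangle\le0.$$
By (3.4), $b_k\ge b_n-Ms_n$ for $k\in I_n$. Summing (3.4) over $I_n$ therefore gives
$$b_n-b_{m(n)}+(1-\xi^2)s_n(b_n-Ms_n)\le o(1).$$
Along a subsequence realizing $\limsup b_n$, we obtain $\limsup b_n\le M\varepsilon$. Hence $b_n\to0$, and (3.3) gives $\rho_n\to0$. □

**Theorem 3.2** *Let the data be normalized, $S\in\mathcal N_\psi$ and $\alpha_n=1/(n+2)$. There is a constant $C$, depending only on $\eta$, with the following properties.*

(i) *For every $N\ge1$, $\ \min_{n\le N}\rho_n^2\le C/(1+\psi N)$.*

(ii) *If $g$ is monotone, then*
$$\sum_{n=0}^\infty e_n^2+\sum_{n=0}^\infty\frac{r_n^2}{n+1}\le C.\tag{3.6}$$

*Proof* Put $c=1-\eta$, and let $z$ be as in the normalization.

(i) By (3.1),
$$\|u_{n+1}-z\|^2\le\alpha_n+(1-\alpha_n)\big(\|u_n-z\|^2-ce_n^2-\psi r_n^2\big).$$
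Hence $u_n$, $v_n$ and $Sv_n$ stay in the closed unit ball about $z$. Since $\alpha_n\le1/2$, summation gives
$$\sum_{T\le n<2T}(ce_n^2+\psi r_n^2)\le4,\qquad T\ge1.\tag{3.7}$$
With $T=\lfloor(N+1)/2\rfloor$ we get $\psi N\min_{n\le N}\rho_n^2\le8/c$. Also $\rho_0^2\le1/c+4$. This proves (i).

(ii) Translate so that $a=0$. For $t,m\ge1$, put
$$x_t=u_{t-1},\qquad y_t=Sv_{t-1},\qquad\varepsilon_t=e_{t-1}^2,$$
$$\sigma_t=\frac t{t+1}\|y_t\|^2\in[0,4],\qquad P(t,m)=tm\|x_t-x_m\|^2.$$
Then $x_{t+1}=\frac t{t+1}y_t$. The identity
$$\|\mu y-\nu y'\|^2=\mu\nu\|y-y'\|^2+(\nu-\mu)\big(\nu\|y'\|^2-\mu\|y\|^2\big)$$
gives $P(t+1,m+1)=tm\|y_t-y_m\|^2+(m-t)(\sigma_m-\sigma_t)$. By (3.2), Young's inequality and nonexpansiveness of $S$,
$$\|y_t-y_m\|^2\le\|x_t-x_m\|^2-\frac c2\varepsilon_t+\frac2c\varepsilon_m.$$
Consequently,
$$P(t+1,m+1)-P(t,m)+tm\Big(\frac c2\varepsilon_t-\frac2c\varepsilon_m\Big)\le(m-t)(\sigma_m-\sigma_t).\tag{3.8}$$

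*The first series.* We compare each iterate with many later ones. For integers $i,T\ge1$, take $m=t+iT$ in (3.8), sum over $1\le t\le T$, and divide by $iT^2$. Since $iT\le m\le2iT$ and $P(1,1+iT)\le8iT$,
$$\frac c{2T}\sum_{t\le T}t\varepsilon_t\le\frac4c\sum_{iT<m\le(i+1)T}\varepsilon_m+\frac8T+\frac1T\sum_{t\le T}(\sigma_{t+iT}-\sigma_t).\tag{3.9}$$
Choose an integer $k=k(\eta)\ge1$ with $c(2^k-1)/4\ge4k/c+1$. For $j\ge0$, put
$$E_j=\sum_{2^{j-1}<t\le2^j}\varepsilon_t,\qquad\bar\sigma_j=2^{-j}\sum_{t\le2^j}\sigma_t\in[0,4].$$
Take $T=2^j$ in (3.9) and sum over $1\le i<2^k$. This gives
$$\frac{c(2^k-1)}4E_j\le\frac4c(E_{j+1}+\dots+E_{j+k})+2^{k+3-j}+2^k(\bar\sigma_{j+k}-\bar\sigma_j).$$
Now sum over $0\le j\le J$. The last term telescopes to at most $4k2^k$. By (3.7), $E_j\le4/c$ for $j\ge1$, so
$$\sum_{j\le J}(E_{j+1}+\dots+E_{j+k})\le k\sum_{j\le J}E_j+\frac{4k^2}c.$$
By the choice of $k$, the sum on the right can be absorbed. Letting $J\to\infty$, we obtain
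$$\sum_{t\ge1}\varepsilon_t\le C_1:=\frac{16k^2}{c^2}+(16+4k)2^k.$$

*The second series.* Take $m=t+1$ in (3.8) and sum. Since $P(1,2)\le8$,
$$t^2\|x_{t+1}-x_t\|^2\le P(t,t+1)\le12+\frac2c\sum_{s\le t}s^2\varepsilon_s.\tag{3.10}$$
As $\sum_{t\ge s}t^{-3}\le2s^{-2}$, it follows that
$$\sum_{t\ge1}\frac{\|x_{t+1}-x_t\|^2}t\le24+\frac{4C_1}c.$$
Finally, $r_{t-1}\le\sqrt2\,e_{t-1}+\|x_{t+1}-x_t\|+2/(t+1)$. This proves (3.6). □

**Remark 3.2** Suppose that $u_n\mapsto Sv_n$ is given by a linear operator $W$, that $0\in\Omega$, and that $u_0=a$. Then $u_n$ is a Cesàro mean of the vectors $W^ja$, and the bound on $\sum e_n^2$ follows from Hardy's inequality for the vectors $(I-W^*W)^{1/2}W^ja$. In this sense (3.6) is a nonlinear Hardy inequality.

We turn to lower bounds. Fix $\tau_0$, $\eta$ and a nonincreasing null sequence $\{\alpha_n\}\subset(0,1)$. Define
$$B_0=1,\qquad B_{n+1}=1+(1-\alpha_n)B_n.$$
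Induction gives $\alpha_nB_n\le1$. Hence $0\le B_{n+1}-B_n\le1$ and $1\le B_n\le n+1$.

The following *block* is tuned to the times at which $B_n$ is of order $\omega^{-2}$. Let $0<\omega\le\eta/2$ and
$$h=\frac\eta4,\qquad\mu=\frac{1+h^2}{1+h^2/2}>1,\qquad\beta=\mu^{-1/3},\qquad\beta'=\sqrt{1-\beta^2}.$$
Write the points of $\mathbb R^4\oplus\ell^2$ as $x=(p,s,y,q,\zeta)$. Let $\mathcal K=\{q\ge0\}$ and $g(u,v)=\langle\mathcal Au,v-u\rangle$, where
$$\tau_0\mathcal Ax=\Big(-\omega s-\frac{h\omega q}2,\ \ \omega p-hq,\ \ hq,\ \ -h\Big(y-s-\frac{\omega p}2\Big),\ \ 0\Big).\tag{3.11}$$
This operator is skew-adjoint, and $\tau_0\|\mathcal A\|\le\omega+h\sqrt{2+\omega^2/4}\le\eta$. Thus $g(u,v)=\langle\mathcal Au,v\rangle$ is monotone, Assumption 2.1 holds, and the step size is constant.

Let $\chi(x)$ be the point of $[-\omega/4,\omega/4]$ nearest to
$$\frac{y+hq+h^2s/2}{1+h^2/2}.$$
This linear functional has norm one, so $\chi$ is a 1-Lipschitz function of $(s,y,q)$. Define
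$$Sx=\Big(p,\ 0,\ -\theta\beta\chi(x),\ 0,\ \theta\big(\beta'\chi(x),\zeta_1,\zeta_2,\dots\big)\Big).\tag{3.12}$$
The fixed points of $S$ form the $p$-axis; for $\theta=1$ this uses the fact that $\ell^2$ contains no nonzero constant sequence. By Lemma 2.1, $S\in\mathcal N_\psi$. Also $0\in\Omega$. Finally, take
$$\phi\equiv(1,0,0,0,0),\qquad u_0=(1,0,\omega/4,0,0).$$
The coordinates $(p,s)$ describe a slow rotation followed by a projection, a device also used in [13, Example 5.2]. Here they supply the energy for an oscillation of $y$, which is stored in $\zeta$.

**Lemma 3.2** *There is $c_0>0$, depending only on $\eta$ and $\{\alpha_n\}$, such that the block satisfies*
$$r_n^2\ge c_0\,\omega^2\min\{B_n,1/\psi\}\qquad\text{whenever }\omega^2B_n\le1/2.$$
*Here $1/0=\infty$.*

*Proof* Suppose that $u_k=(p_k,0,y_k,0,\zeta^k)$ with $1/2\le p_k\le1$ and $|y_k|\le\omega/4$. Then $y_k-\omega p_k/2\le0\le y_k+\omega p_k/2$. Since $w_k=P_{\mathcal K}(u_k-\tau_0\mathcal Au_k)$ and $v_k=P_{\mathcal K}(u_k-\tau_0\mathcal Aw_k)$, we find
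$$\begin{aligned}w_k&=(p_k,\,-\omega p_k,\,y_k,\,0,\,\zeta^k),\\v_k&=\big((1-\omega^2)p_k,\,-\omega p_k,\,y_k,\,h(y_k+\omega p_k/2),\,\zeta^k\big).\end{aligned}\tag{3.13}$$
Hence $\chi_k:=\chi(v_k)$ is the point of $[-\omega/4,\omega/4]$ nearest to $\mu y_k$. The second and fourth coordinates of $u_{k+1}$ vanish, and
$$\begin{aligned}p_{k+1}&=\alpha_k+(1-\alpha_k)(1-\omega^2)p_k,\\y_{k+1}&=-(1-\alpha_k)\theta\beta\chi_k,\\\zeta^{k+1}&=(1-\alpha_k)\theta\,(\beta'\chi_k,\zeta^k_1,\zeta^k_2,\dots).\end{aligned}\tag{3.14}$$
In particular, $|y_{k+1}|\le\omega/4$ and $0\le1-p_{k+1}\le(1-\alpha_k)(1-p_k+\omega^2)$. By induction, $1-p_k\le\omega^2(B_k-1)\le1/2$ for $k\le n$. So (3.13) and (3.14) hold for all $k\le n$.

By (3.14), $(-1)^k\chi_k\ge0$ and $(-1)^{n-j}\zeta^n_j\ge0$. Corresponding entries of the $\ell^2$ components of $v_n$ and $Sv_n$ therefore have nonpositive product. Including the $s$-coordinate, we get
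$$r_n^2\ge\omega^2/4+\|\zeta^n\|^2.\tag{3.15}$$

**Case I:** $\theta<\beta$. Then $1/\psi<(1+\beta)/(1-\beta)$, and the first term in (3.15) suffices.

**Case II:** $\theta\ge\beta$. Then $\theta\beta\mu\ge\mu^{1/3}$, so
$$|\chi_{k+1}|\ge|\chi_k|\min\{1,(1-\alpha_k)\mu^{1/3}\},\qquad k<n.$$
Only finitely many of these factors differ from $1$, so their product $\kappa$ over all $k\ge0$ is positive. As $\chi_0=\omega/4$, we have $|\chi_k|\ge\kappa\omega/4$ for $k\le n$. Put
$$\gamma=(\beta'\kappa\omega/4)^2,\qquad G_k=1+\|\zeta^k\|^2/\gamma,\qquad M_k=\min\{B_k,1/\psi\}.$$
By (3.14), $G_{k+1}\ge1+(1-\alpha_k)^2\theta^2G_k$. We have $G_0\ge M_0/7$, and $G_k\ge M_k/7$ implies
$$G_{k+1}\ge1+(1-2\alpha_k-4\psi)\frac{M_k}7\ge\frac{M_k+1}7\ge\frac{M_{k+1}}7,$$
because $\alpha_kM_k\le1$ and $\psi M_k\le1$. Since $\gamma\le\omega^2/4$, (3.15) gives $r_n^2\ge\gamma G_n\ge\gamma M_n/7$. □

**Theorem 3.3** *Let $\{\alpha_n\}$ be nonincreasing. There is $c>0$, depending only on $\eta$ and $\{\alpha_n\}$, with the following property. Let $\psi\in[0,1]$, and let $\{\delta_n\}$ be nonnegative and nonincreasing with*
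$$\sum_{n=0}^\infty\Big(\frac1{n+1}+\psi\Big)\delta_n^2\le1.\tag{3.16}$$
*Then there are normalized data in a separable Hilbert space such that $r_n\ge c\,\delta_n$ for all $n$. In these data $\mathcal K$ is a cone, $S\in\mathcal N_\psi$, and $g(u,v)=\langle\mathcal Au,v-u\rangle$ with $\mathcal A$ bounded, linear and skew-adjoint.*

*Proof* For $j\ge0$, put
$$\omega_j^2=\frac{\eta^2}{2^{j+2}},\qquad d_j^2=\frac14(1+\psi2^j)\,\delta_{2^j-1}^2.$$
The terms of (3.16) with $2^{j-1}<n+1\le2^j$ sum to at least $2d_j^2$. Hence $\sum d_j^2\le1/2$.

Take the block with $\omega=\omega_j$, and multiply its anchor, its initial point and the interval defining $\chi$ by $d_j$. This multiplies all its iterates by $d_j$. Form the orthogonal sum of these blocks, with $\mathcal A$ and $S$ acting blockwise and $\mathcal K$ the product of the half-spaces.

Then $\mathcal A$ is skew-adjoint with $\tau_0\|\mathcal A\|\le\eta$. Moreover $S\in\mathcal N_\psi$, $0\in\Omega$ and $\|a\|\le\|u_0\|\le1$. So the data are normalized, the step size is constant, and Algorithm 1 acts on each block separately.

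Given $n$, choose $j$ with $2^j\le B_n<2^{j+1}$. Then $\omega_j^2B_n\le1/2$ and $n\ge2^j-1$. Lemma 3.2 for the $j$-th block gives
$$r_n^2\ge c_0d_j^2\omega_j^2\min\{2^j,1/\psi\}\ge\frac{c_0\eta^2}{16}\delta_{2^j-1}^2\ge\frac{c_0\eta^2}{16}\delta_n^2.\qquad\square$$

Without monotonicity, even the logarithm is lost.

**Theorem 3.4** *Let $\{\alpha_n\}$ be nonincreasing. There is $c\in(0,1]$, depending only on $\eta$ and $\{\alpha_n\}$, with the following property. Let $0\le\psi\le\eta/128$ and $0<d\le1$, and let $\{\delta_n\}\subset[0,1]$ be a nonincreasing null sequence. Then there are normalized data with $\mathcal K=\mathbb R^2$, $S(x_1,x_2)=(x_1,-\theta x_2)$ and $g(u,v)=\langle\mathcal Au,v-u\rangle$, where $\mathcal A$ is Lipschitz and pseudomonotone, such that*
$$r_n\ge c\,d\,\delta_n\qquad\text{for every $n$ with }\psi d^2\le c\,\alpha_n.$$

*Proof* Put $k=\eta/8$ and
$$\kappa=\prod_{n\ge0}\min\big\{1,(1+k/4)(1-\sqrt{\alpha_n})^2\big\}>0,$$
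$$c_1=\frac\kappa2(1-\sqrt{\alpha_0})^2,\qquad c_2=\min\Big\{\frac12,1-\sqrt{\alpha_0}\Big\},\qquad c=\min\Big\{\frac{c_1}{24},\frac{c_2}4\Big\},\qquad\varepsilon=\frac{kc_1}{48}.$$
The sequence $\nu_n=\max\{\sqrt{\alpha_n},\delta_n/2\}$ is nonincreasing and null, and $1-\nu_n\ge c_2$. Let
$$f(t)=\varepsilon\int_0^{t_+}\min\big(\{1\}\cup\{c_2\alpha_n:2\nu_n\ge s\}\big)\,ds.$$
For $s>0$ the minimum is over a finite set. Thus $f$ is nondecreasing, $\varepsilon$-Lipschitz and positive exactly on $(0,\infty)$. Also $f(2\nu_n)\le c_2\alpha_n/4$. Define
$$\ell(x)=dx_1+x_2,\qquad F(x)=k\big(\min\{-x_2,\ell(x)\}\big)_++f(\ell(x)),\qquad\tau_0\mathcal Ax=F(x)\,(d,1).$$

The Lipschitz constant of $\tau_0\mathcal A$ is at most $2(k+\varepsilon)\le\eta$. We have $\tau_0g(x,y)=F(x)(\ell(y)-\ell(x))$, and $F\ge0$ is positive exactly where $\ell>0$. If $g(y,x)>0$, then $\ell(x)>\ell(y)>0$, so $g(x,y)<0$. Hence $g$ is pseudomonotone, and Assumption 2.1 holds. Moreover $0\in\Omega$, and $S\in\mathcal N_\psi$ by Lemma 2.1. With $a=(1,0)$ and $u_0=(1,d)/(1+d^2)$, the data are normalized.

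On the set $\mathcal C=\{x:0<|x_2|\le dx_1\}$, define
$$X=x_1+d|x_2|,\qquad U=\frac{dX}{1+d^2},\qquad t=\frac{|x_2|}U\in(0,1],\qquad Q=\min\{1,3t\}.$$
A subscript $n$ denotes the value at $u_n$, and an added prime denotes the value at $v_n$. Fix $N$ with $\psi d^2\le c\alpha_N$. We prove by induction that, for $n\le N$,
$$u_n\in\mathcal C,\qquad\operatorname{sign}(u_n)_2=(-1)^n,\qquad X_n\ge\nu_n,\qquad Q_n\ge c_1.\tag{3.17}$$
This holds for $n=0$, where $X_0=Q_0=1$. Assume it up to $n$.

**Case I:** $n$ is even. We have $\ell(u_n)\le2dX_n$ and $t_n\ge c_1/3$, so
$$F(u_n)\le f(2dX_n)\le4\varepsilon U_n\le\frac k4(u_n)_2.$$
Thus $(w_n)_2>0$ and $\ell(w_n)\le\ell(u_n)$, which gives $F(w_n)\le F(u_n)$. Since $v_n=u_n-F(w_n)(d,1)$ and $d\le1$, we get $v_n\in\mathcal C$ and
$$X_n-2f(2X_n)\le X_n'\le X_n,\qquad Q_n'\ge(1-k/4)Q_n.\tag{3.18}$$

**Case II:** $n$ is odd. On the lower half of $\mathcal C$ we have $\ell=(1+d^2)U(1-t)$, so
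$$k\min\{t,1-t\}\le F/U\le(1-t)/2.$$
There, subtracting $s(d,1)$ with $0\le s\le U(1-t)$ leaves $X$ unchanged and increases $t$ by $s/U$. The value of $t$ at $w_n$ therefore lies in $[t_n,(1+t_n)/2]$, and
$$t_n+k\min\{t_n,(1-t_n)/2\}\le t_n'\le1.$$
Hence $v_n\in\mathcal C$ and
$$X_n'=X_n,\qquad Q_n'\ge\min\{1,(1+k)Q_n\}.\tag{3.19}$$

In both cases $u_{n+1}\in\mathcal C$, and its second coordinate has sign $(-1)^{n+1}$. Since $|(v_n)_2|\le dX_n'$,
$$\alpha_n+(1-\alpha_n)(1-2\psi d^2)X_n'\le X_{n+1}\le\alpha_n+(1-\alpha_n)X_n'.$$
The function $X\mapsto X-2f(2X)$ is nondecreasing, so the left inequality gives
$$X_{n+1}\ge\nu_n+\alpha_n(1-\nu_n)-2\psi d^2-2f(2\nu_n)\ge\nu_n\ge\nu_{n+1}.$$
The right inequality gives
$$t_{n+1}=\theta t_n'\frac{(1-\alpha_n)X_n'}{X_{n+1}}\ge\theta t_n'\Big(1-\frac{\alpha_n}{X_{n+1}}\Big).$$
As $X_{n+1}\ge\sqrt{\alpha_n}$, it follows that
$$Q_{n+1}\ge\theta(1-\sqrt{\alpha_n})\,Q_n'.\tag{3.20}$$

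Now $\theta^2\ge1-k/4$, so $\theta^2(1+k)(1-k/4)\ge1+k/4$. By (3.18)–(3.20), for odd $j$ with $3\le j\le n$,
$$Q_j'\ge Q_{j-2}'\min\big\{1,(1+k/4)(1-\sqrt{\alpha_{j-2}})^2\big\}.$$
Likewise, if $n\ge1$, then $Q_1'$ is at least the factor of index $0$ in $\kappa$. Hence $Q_j'\ge\kappa$ for all odd $j\le n$. Starting from the last such $j$, or from $Q_0$ if $n=0$, we obtain
$$Q_{n+1}\ge\kappa\,\theta^2(1-k/4)(1-\sqrt{\alpha_0})^2\ge c_1.$$
This completes the induction. Finally, for $n\le N$,
$$r_n\ge|(v_n)_2|\ge\frac12U_nt_n\ge\frac{c_1d\nu_n}{12}\ge c\,d\,\delta_n.\qquad\square$$

## 4 Applications

**Application to monotone and pseudomonotone equilibrium problems:**

Let $\alpha_n=1/(n+2)$. Denote by $W_{\rm ps}(N,\psi)$ the supremum of $\min_{n\le N}\rho_n$ over all Hilbert spaces and all normalized data satisfying Assumption 2.1 with $S\in\mathcal N_\psi$. Let $W_{\rm mon}(N,\psi)$ be the same supremum restricted to monotone $g$.

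**Corollary 4.1** *For all $N\ge1$ and $\psi\in[0,1]$,*
$$W_{\rm mon}(N,\psi)\asymp\frac1{\sqrt{\log(N+2)+\psi N}},\qquad W_{\rm ps}(N,\psi)\asymp\frac1{\sqrt{1+\psi N}},$$
*where the implied constants depend only on $\eta$.*

*Proof* The upper bounds follow from Theorem 3.2, because $\sum_{n\le N}1/(n+1)\ge\log(N+2)$.

For the first lower bound, apply Theorem 3.3 with $\delta_n^{-2}=2(\log(N+2)+\psi N)$ for $n\le N$ and $\delta_n=0$ afterwards.

If $\psi>\eta/128$, then $\log(N+2)\le256\psi N/\eta$, and the second lower bound follows from the first. Otherwise apply Theorem 3.4 with $\delta_n=1$ for $n\le N$, $\delta_n=0$ afterwards, and $d^2=c/(3+3\psi N)$. Then $\psi d^2\le c/(N+2)$, as required. □

At $\psi=0$ we can also say exactly how slow a single problem can be.

**Corollary 4.2** *Let $\alpha_n=1/(n+2)$, and let $\{\delta_n\}$ be positive and nonincreasing. Normalized data with $S$ nonexpansive and $\inf_n\rho_n/\delta_n>0$ exist*

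(i) *with $g$ monotone if and only if $\sum_n\delta_n^2/(n+1)<\infty$;*

(ii) *with $g$ pseudomonotone if and only if $\delta_n\to0$.*

*Proof* Necessity follows from Theorems 3.2 (ii) and 3.1, respectively. For sufficiency, apply Theorems 3.3 and 3.4 with $\psi=0$ and $d=1$ to a small multiple of $\{\delta_n\}$. □

**Application to variational inequality problems:**

For $g(u,v)=\langle\mathcal Au,v-u\rangle$ and normalized data, Algorithm 1 reads
$$w_n=P_{\mathcal K}(u_n-\tau_0\mathcal Au_n),\qquad u_{n+1}=\alpha_na+(1-\alpha_n)SP_{\mathcal K}(u_n-\tau_0\mathcal Aw_n).\tag{4.1}$$
This is the scheme of [16], with the anchor allowed to differ from $u_0$.

**Corollary 4.3** *Consider (4.1) with $\alpha_n=1/(n+2)$, $S$ nonexpansive, and normalized data satisfying Assumption 2.1. For fixed $\eta$ and small $\varepsilon>0$, the worst-case number of iterations needed to reach $\rho_n\le\varepsilon$ is*

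(i) *$\exp(\Theta(\varepsilon^{-2}))$ for monotone $\mathcal A$;*

(ii) *unbounded for pseudomonotone $\mathcal A$, even when $S$ is a reflection of $\mathbb R^2$;*

(iii) *$O(\varepsilon^{-2})$ in both cases if $S$ is replaced by $(I+S)/2$.*

*Proof* All examples in Sect. 3 are variational inequalities, so Corollary 4.1 and its proof apply to this class. Take $\psi=0$ for (i) and (ii), and $\psi=1$ for (iii). □

**Remark 4.1** The exponential cost comes from the explicit extragradient step. Suppose instead that $v_n=Ju_n$, where $J$ is the firmly nonexpansive resolvent of the monotone problem. Then (3.8) and (3.10) hold with $\varepsilon_t=0$, so $\|u_n-Sv_n\|=O(1/n)$. Therefore
$$\|u_n-v_n\|^2\le\|u_n-z\|^2-\|Sv_n-z\|^2=O(1/n),$$
and $r_n=O(n^{-1/2})$ even at $\psi=0$.

**Remark 4.2** We have not proved an upper bound like (3.6) for nonconstant $\phi$, or for runs in which the step size keeps changing. Theorem 3.1 covers these cases qualitatively.

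## 5 Numerical illustrations

The following example can be evaluated in closed form. It shows one block storing its oscillation.

**Example 5.1** In (3.11) and (3.12), take
$$\psi=0,\quad\omega=10^{-4},\quad h=\tfrac23,\quad\beta=\tfrac{12}{13},\quad\beta'=\tfrac5{13},\quad\tau_0=1,\quad\eta=0.95,\quad\alpha_n=\frac1{n+12}.$$
These values of $h$ and $\beta$ differ from those of Sect. 3, but $\|\mathcal A\|<\eta$, so the derivation of (3.13) and (3.14) is unchanged. Those formulas hold at least for $n\le10^7$.

Here $\mu=13/11$ and $(1-\alpha_n)\beta\mu\ge1$. Hence $\chi_n=(-1)^n\omega/4$. For $n\ge1$ and $t=n+11$,
$$y_n=(-1)^n\frac{3\omega}{13}\cdot\frac{t-1}t,\qquad\zeta_j^n=(-1)^{n-j}\frac{5\omega}{52}\cdot\frac{t-j}t\quad(1\le j\le n).$$
Summing squares gives
$$r_n^2=\omega^2p_n^2+\Big(|y_n|+\frac{3\omega}{13}\Big)^2+\frac49\Big(y_n+\frac{\omega p_n}2\Big)^2+\Big(\frac{5\omega}{52}\Big)^2\Big(\frac{4t^2-1}{3t}-\frac{1650}{t^2}\Big),$$
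where $1-n\omega^2\le p_n\le1$. To two significant digits:

| Number of iterations $n$ | $10^2$ | $10^4$ | $10^6$ | $10^7$ |
|---|---|---|---|---|
| $r_n$ | $1.7\cdot10^{-4}$ | $1.1\cdot10^{-3}$ | $1.1\cdot10^{-2}$ | $3.5\cdot10^{-2}$ |

**Remark 5.1** By (3.13), $e_n\le1.2\cdot10^{-4}$ throughout this range. The equilibrium residual thus stays small while the fixed point residual grows like $\sqrt n$ for ten million iterations. By Theorem 3.1, both eventually tend to zero.
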